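# The stationary Navier–Stokes equations are universal multistate equations in every bounded Lipschitz domain of $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract** — *We study the multi-valued relation between body forces and steady states of the Navier–Stokes equations. The domain is an arbitrary bounded Lipschitz domain of $\mathbb R^3$; the viscosity and a tangential boundary velocity are fixed. Let $G:\mathbb R^n\to\mathbb R^n$ be a smooth bounded perturbation of the identity. We construct a family of forces, affine in a control $u\in\mathbb R^n$, such that for $u$ in a prescribed ball the set of all weak solutions is an embedded copy of $\tilde G^{-1}(u)$, with $\tilde G$ arbitrarily $C^k$-close to $G$. In particular, every positive integer is the exact number of steady states for some force, and every odd one for an open set of forces. The forces are large and not explicit. The proof places unstable planar vortices in a fast stream, where they act as amplifiers coupled by the pressure.*

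**Keywords** — Multistate equations, Navier–Stokes equations, exact multiplicity, Oseen system, universality

## 1. INTRODUCTION

This paper concerns the set of all the states that the stationary Navier–Stokes equations associate with a control. Abergel and Casas [1] minimize the vorticity over this set. Since it may have several elements, they obtain optimality conditions of Fritz John type. Later work, for instance [3], assumes that the optimal state is nonsingular and follows one branch of solutions. Both approaches leave open what the relation control → state can look like as a whole.

The known restrictions are topological. The set of states is nonempty (Leray [14]) and compact, and for a generic force it has a finite, odd number of elements (Foias and Temam [7], [8]). The reason is that the map state → force is a proper Fredholm map of degree one. We prove a converse in dimension three. In any given bounded Lipschitz domain, and up to an arbitrarily small $C^k$ error, every smooth bounded perturbation of the identity of $\mathbb R^n$ occurs as this map over a ball in an affine space of forces.

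Nonuniqueness in special geometries goes back to Velte [19] and Yudovich [21], and many steady states have been found numerically [11]. Prescribed finite-dimensional dynamics have been realized on invariant manifolds of parabolic equations by Poláčik [15], and of convection models by Vakulenko [18], from whom we borrow the idea of passing through a neural network. Steady flows with Turing complete streamlines on suitable Riemannian manifolds are built in [6]. These results exhibit some solutions. Our main difficulty is to exclude all the others, at a large Reynolds number and in a domain that we cannot choose. We know of no earlier result that determines, in an arbitrary bounded domain, a set of steady states with more than one element.

Our starting point is Hopf's inequality, which serves in [1] to obtain a priori estimates. It allows an arbitrarily fast uniform stream inside the domain at no cost in the energy estimate. Along this stream the equations behave like the planar evolution equations, whose solutions are unique. A planar unstable vortex then becomes an amplifier with a very large gain and a sublinear output. The pressure carries a very weak signal back upstream, and we match the gain to this loss. (A similar loop is the classical explanation of the oscillations of impinging shear layers [16].) All the steady states turn out to be equilibria of a finite network of amplifiers.

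The results are stated in Section 2. We construct the amplifier in Section 3 and study networks in the whole space in Section 4. In Section 5 we pass to the bounded domain and show that networks approximate every map. The linear estimates are collected in the Appendix.

We end this section with some notation. $\Omega\subset\mathbb R^3$ is a bounded domain with Lipschitz boundary $\Gamma$, $O\subset\Omega$ is a nonempty open set, $\nu>0$, and $\phi_\Gamma\in H^{1/2}(\Gamma)^3$ is tangent to $\Gamma$. We write $\|\cdot\|_p$ for the $L^p$ norm and $a\circ b=a\otimes b+b\otimes a$.

We use Hopf's construction [12] in the following form; see [1, Appendix] and the proof of [10, Lemma IV.2.3]. Let $\eta>0$. Every $H^{1/2}$ boundary datum with zero flux through each component of $\Gamma$ has a solenoidal extension $\phi\in H^1(\Omega)^3$, supported as close to $\Gamma$ as we wish, such that
$$\|\,|\phi|\,w\|_2\le\eta\|\nabla w\|_2\qquad\forall w\in H^1_0(\Omega)^3. \tag{1.1}$$
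If the datum is constant, $\phi$ can be taken smooth and equal to that constant near $\Gamma$.

## 2. THE CONTROL-TO-STATE RELATION

The state equation is
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+Bu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=\phi_\Gamma\ \text{ on }\Gamma. \tag{2.1}$$
By a solution we mean a weak solution $y\in H^1(\Omega)^3$.

We call a smooth proper map $G:\mathbb R^n\to\mathbb R^n$ *realizable* if the following holds. Let $k\ge1$ and $\delta,r>0$, and let $\rho$ be such that $|G(s)|>r$ for $|s|\ge\rho$. Then there exist

- a force $f\in H^{-1}(\Omega)^3$, which belongs to $C_c^\infty(\Omega)^3$ if $\phi_\Gamma=0$,
- a linear map $B:\mathbb R^n\to C_c^\infty(O)^3$,
- a smooth embedding $Y$ of $\{|s|\le\rho\}$ into $H^1(\Omega)^3$,
- a smooth map $\tilde G$ on $\{|s|\le\rho\}$ with $\|\tilde G-G\|_{C^k}<\delta$,

such that for every $|u|\le r$
$$\{\text{solutions of (2.1)}\}=\{Y(s):\tilde G(s)=u\}, \tag{2.2}$$
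and the kernel of the linearization of (2.1) at each of these solutions is $DY(s)\ker D\tilde G(s)$.

**THEOREM 2.1 :** *Every smooth map $G:\mathbb R^n\to\mathbb R^n$ such that $G(s)-s$ is bounded is realizable.*

Before proving this theorem we give two consequences. The first shows that parity is the only restriction on the generic number of states.

**COROLLARY 2.2 :** *For every integer $N\ge1$ there is a force for which (2.1) has exactly $N$ solutions. If $N$ is odd, this holds on a nonempty open subset of $H^{-1}(\Omega)^3$, with all the solutions nonsingular.*

*Proof :* Take $n=1$ and $k=2$. If $N$ is odd, choose $G$ with exactly $N$ zeros, all simple, and $u=0$. Openness follows from the inverse function theorem and the properness of the map state → force. If $N$ is even, choose $G$ with $N-1$ simple zeros and one nondegenerate double zero, and let $u$ be the corresponding critical value of $\tilde G$. □

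The second describes states that continuation from a regular branch does not reach.

**COROLLARY 2.3 :** *Let $\Sigma\subset\mathbb R^{m+1}$ be a smooth compact hypersurface without boundary, not necessarily connected. There exist $f$ and $B:\mathbb R^m\to C_c^\infty(O)^3$ such that the set of pairs $(y,u)$ satisfying (2.1) with $|u|\le1$ is the disjoint union of a smooth graph of nonsingular states over $\{|u|\le1\}$ and a manifold diffeomorphic to $\Sigma$.*

*Proof :* After a similarity, $\Sigma$ is the regular zero set of a function $h(x,u)$ equal to $1$ outside a compact subset of $\{x>1,\ |u|<1\}$. The map $G(x,u)=(xh(x,u),u)$ is transverse to $\{0\}\times\mathbb R^m$, with preimage $\{x=0\}\cup\Sigma$. This persists under $C^1$-small perturbations. Apply Theorem 2.1 and set the first control equal to zero. □

*Remark 1 :* The proof is three-dimensional. It gives no useful bound on $f$, says nothing about the stability of the states, and does not prescribe the values of the cost functional of [1].

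The rest of the paper is devoted to the proof of Theorem 2.1.

## 3. A PLANAR AMPLIFIER

Points of $\mathbb R\times\mathbb R^2$ are written $(t,x)$ and vectors $w=(w_0,w')$. For $0\le\varepsilon\le1$ let $\nabla_\varepsilon=(\varepsilon\partial_t,\nabla_x)$. We denote by $w=\mathcal G_\varepsilon\sigma=H_\varepsilon*\sigma$ the solution of
$$\partial_tw-\Delta_\varepsilon w+\nabla_\varepsilon p=-\operatorname{div}_\varepsilon\sigma,\qquad\operatorname{div}_\varepsilon w=0 .$$
For $\varepsilon>0$, in the variable $X=(t/\varepsilon,x)$, this is the stationary Oseen system with stream $\varepsilon^{-1}e_0$. For $\varepsilon=0$ it is the planar evolution Stokes system for $w'$ and the heat equation for $w_0$; thus $\mathcal G_0$ is causal. The estimates of Lemma A.1 will be used freely.

We put $\mathcal Y=L^4\cap L^\infty_tL^2_x$. For a symmetric planar tensor $\sigma$, the number $\sigma^\circ=\sigma_{11}-\sigma_{22}+2i\sigma_{12}$ represents its trace-free part.

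By Lemma A.3 there is a solenoidal $U\in C_c^\infty(\mathbb R^2)^2$ such that $\mathcal L=\Delta-\mathbb P\operatorname{div}(U\circ\cdot)$ has an unstable eigenvalue on solenoidal $L^2$ fields; $\mathbb P$ is the Leray projector. This operator is a relatively compact perturbation of $\Delta$ and generates an analytic semigroup. Hence the largest real part $\lambda>0$ of its spectrum is attained by finitely many isolated eigenvalues $\lambda+i\mu$ of finite multiplicity.

Let $\Pi$ be their spectral projector, let $\kappa+1$ be the size of their largest Jordan block, and set
$$\gamma(T)=T^\kappa e^{\lambda T}.$$
We say that $T\to\infty$ *in phase* if also $e^{i\mu T}\to1$ for all these $\mu$. Such sequences exist by Dirichlet's theorem. Along them $\gamma(T)^{-1}e^{T\mathcal L}$ tends to an operator $\mathcal N\ne0$ of finite rank.

Let $V_T(t,x)$ be a smooth planar solenoidal field equal to $V^-(t+T,x)$ for $t\le-T$, to $U(x)$ for $-T\le t\le0$, and to $V^+(t,x)$ for $t\ge0$. The fields $V^\pm$ do not depend on $T$, and $V_T$ has compact support in $\{-T-1<t<1\}$. For an input $a\in L^\infty(\mathbb R^3)^3$ we define $z=z_T(a)$ and $\sigma=\sigma_T(a)$, vanishing for $t<-T-1$, by
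$$z=\mathcal G_0\sigma,\qquad\sigma=V_T\circ\big(a/\gamma(T)+z\big)+z\otimes z. \tag{3.1}$$
Then $V_T+z'$ is the Leray solution of a planar Navier–Stokes system and depends only on $a'$. The component $z_0$ solves a linear drift-diffusion equation. For constant planar inputs we put
$$q_T(s)=\iint\sigma_T(s)\,dx\,dt,\qquad s\in\mathbb R^2.$$

We always assume $\|a\|_\infty\le T^{C_0}$, with $C_0$ arbitrary but fixed and $T$ large. A quantity is *tame* if it is $O(e^{C\log^2T})$ for some $C$. The space $L^p_m$ has the norm $\|m\,\cdot\|_p$, where $m(t)=\exp(\lambda\min(t_-,T))$ and $t_-=\max(-t,0)$.

**LEMMA 3.1 :** *The fields $V^\pm$ can be chosen so that the following holds.*

*(i) We have $\|\sigma_T(a')\|_1\le C(1+\|a'\|_\infty)^{1/4}$, and $\|z'(t)\|_2\le C(1+\|a'\|_\infty)^{1/4}/t$ for $t\ge2$. Moreover $\gamma(T)\|z_0\|_{\mathcal Y}$ is tame.*

*(ii) Every derivative of $a'\mapsto\sigma_T(a')\in L^1\cap L^2$ is bounded on bounded sets, uniformly in $T$.*

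*(iii) We have $\|z\|_4^4\le C\log^2T$, and $z$ is tame in $\mathcal Y$, $L^\infty$ and $L^4_m$. The operator $I-\math\nobreak{cal}G_0((V_T+z)\circ\cdot)$ has a causal inverse with tame norm on $L^4_m$.*

*(iv) As $T\to\infty$ in phase, $Dq_T(0)$ tends to a linear map $\Lambda$ with $\Lambda^\circ\ne0$.*

*Proof : The linear problem.* Let $\zeta=\mathcal G_0(V_T\circ(\zeta+g))$. The bound $\|e^{t\mathcal L}\|\le C(1+t)^\kappa e^{\lambda t}$ and the energy estimate on unit intervals give, for integers $n\le0$,
$$\|\zeta\|_{\mathcal Y(n<t<n+1)}\le C\sum_{n'\le n}(1+n-n')^\kappa e^{\lambda(n-n')}\,\|\,|V_T|g\|_{L^2(n'<t<n'+1)} .$$
Let $\mathcal X_\alpha$ be $L^2\cap L^4$ with the weight $e^{\alpha t_-}$. It follows that the causal operator $\mathcal R=(I-\mathcal G_0(V_T\circ\cdot))^{-1}$ has norm at most $T^C$ on $L^4_m$, and is bounded on $\mathcal X_{3\lambda/2}$ uniformly in $T$. It also follows that the linear response $z_{\rm lin}$ to $a'$ has norm at most $C\|a'\|_\infty e^{\lambda n}$ on the $n$-th interval. In particular $z_{\rm lin}$ has norm at most $C\|a'\|_\infty$ in $\mathcal X_{3\lambda/4}$.

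*Proof of (i).* We have $z'=z_{\rm lin}+\mathcal R\mathcal G_0(z'\otimes z')$, and the last term is a bounded quadratic map from $\mathcal X_{3\lambda/4}$ to $\mathcal X_{3\lambda/2}$. Let $E=1+\log(1+\|a'\|_\infty)$. For $t<-CE$ the contraction principle shows that $z'$ is small in $\mathcal X_{3\lambda/4}$.

The force acting on $V_T+z'$ is the divergence of a bounded tensor with bounded support in $x$, and it vanishes for $t\ge1$. The energy inequality therefore gives $e(t):=\|z'(t)\|_2^2\le CE$ and $\|z'\|_4^4\le CE^2$. Let $I(t)$ be the $L^1$ norm of $\sigma_T(a')$ up to time $t$. Then $I(1)\le CE^2$.

For $t\ge1$ we use Schonbek's Fourier splitting [17]. We have $\dot I=e$ and $|\hat z'(t,\xi)|\le C|\xi|I(t)$. Hence $\dot e\le-2\varrho^2(e-C\varrho^4I^2)$ for every $\varrho>0$, and optimizing gives
$$\dot e\le-c\,e^{3/2}/I .$$
Thus $\sqrt e+\frac c2\log I$ is nonincreasing, and $I(\infty)\le CE^2\exp(C\sqrt E)$. The same inequality gives $e(t)\le CI(\infty)^2(t-1)^{-2}$. The bound on $z_0$ is the energy estimate for its equation.

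*Proof of (ii).* We use the following observation. If $W\in L^4$, split the time axis into $C(1+\|W\|_4^4)$ intervals on which $\|W\|_4$ is small. By causality, $I-\mathcal G_0(W\circ\cdot)$ then has an inverse of norm at most $\exp(C(1+\|W\|_4^4))$ on $L^p$, for $4/3<p<\infty$. The same holds for $I-\mathcal R\mathcal G_0(W\circ\cdot)$ on $\mathcal X_{3\lambda/2}$. Now (ii) follows by differentiating the equation for $z'-z_{\rm lin}$.

*Proof of (iii).* Take $t_*=-C_1\log T$ with $C_1$ so large that $\|z\|_{L^4(t<t_*)}$ is much smaller than the reciprocal of the norm of $\mathcal R$ on $L^4_m$. For $t<t_*$ we invert the operator by a Neumann series. For $t>t_*$ we have $m\le T^C$ and $\|V_T+z\|_4^4\le C\log^2T$, so the observation applies.

The same argument with $z/2$ in place of $z$ bounds $z$ in $L^4_m$. The observation with $W=z/2$ and $p=10$, treating $V_T\circ(a/\gamma+z)$ as a source, bounds $z$ in $L^{10}$. So $\sigma$ is tame in $L^2\cap L^5$, and $z$ is tame in $L^\infty$.

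*Proof of (iv).* For the constant input $\gamma(T)s$, the linear response on $[-T,0]$ is $e^{(t+T)\mathcal L}\Pi Js$ plus terms of smaller exponential order. Here
$$Js=J_0s-\mathcal L^{-1}\Pi(s\cdot\nabla U),$$
and $J_0s$ is the state at $t=-T$. Hence $\Lambda=\mathcal O\mathcal NJ$, where $\mathcal O\zeta$ is the total stress $\iint V\circ z$ of the linear solution $z$ equal to $e^{t\mathcal L}\zeta$ for $t\le0$.

Allow at first $V_T$ to jump at $t=-T$ and $t=0$. Take $V^\pm=\eta_\pm\Theta^\pm$, with $\Theta^\pm$ solenoidal test fields supported in $0<\pm t<1$, and fix $s\ne0$. The derivative of $Js$ at $\eta_-=0$ is $-\int e^{|t|\Delta}(s\cdot\nabla\Theta^-)\,dt$. These vectors span a dense subspace, so we can arrange that $\zeta=\mathcal NJs\neq0$.

The derivative of $(\mathcal O\zeta)^\circ$ at $\eta_+=0$ is $\iint(\Theta^+\circ e^{t\Delta}\zeta)^\circ$. If it vanished for all $\Theta^+$, then $e^{t\Delta}\zeta$ would have zero symmetric gradient, and $\zeta$ would be zero. So we can arrange that $\Lambda^\circ\ne0$. Smoothing the two jumps on short intervals preserves this. □

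Fix a sequence $T_l\to\infty$ in phase, and put $g_l=e^{-\lambda T_l}$. By (ii) and a diagonal argument we may assume the following. As $T\to\infty$ along a fixed subsequence, $q_{T-T_l}\to q^l$ for each $l$; and $q^l\to q$ as $l\to\infty$. Both convergences are in $C^\infty_{\rm loc}$, and
$$|q^l(s)|+|q(s)|\le C(1+|s|)^{1/4},\qquad q(0)=0,\qquad Dq(0)=\Lambda. \tag{3.2}$$

## 4. A PROBLEM IN THE WHOLE SPACE

For $P=(\tau,\xi)\in\mathbb R\times\mathbb R^2$ with $\xi\ne0$, and a symmetric planar tensor $\sigma$, put
$$K(P)\sigma=\frac1{4\pi}\nabla_\xi(\sigma:\nabla_\xi^2)\log(|P|-\tau).$$
This is the transverse velocity induced by a point stress outside its wake.

A *network* consists of points $P_i=(\tau_i,\xi_i)$, $1\le i\le N$, with distinct $\xi_i$, of indices $l_i$, and of planar rotations $R_i$. Put $q_i(s)=R_i\,q^{l_i}(R_i^{-1}s)R_i^{\mathsf T}$. The map of the network is
$$G(s)_i=s_i-g_{l_i}\sum_{j\ne i}K(P_i-P_j)\,q_j(s_j),\qquad s\in(\mathbb R^2)^N. \tag{4.1}$$

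Let $T\to\infty$ along our subsequence, and set
$$d=\gamma(T)^{1/3},\qquad\varepsilon=T^2/d,\qquad\gamma_i=\gamma(T-T_{l_i}),\qquad(t_i,x_i)=(T^2\tau_i,\,d\xi_i).$$
Then $\gamma_i/d^3\to g_{l_i}$, and tame quantities are $\varepsilon^{-o(1)}$. We call a quantity *negligible* if it is $O(\varepsilon^c)$ for some $c>0$.

Let $V_i$ be $V_{T-T_{l_i}}$ rotated by $R_i$ and translated to $(t_i,x_i)$, and let $V=\sum V_i$. For $u\in(\mathbb R^2)^N$ we consider
$$(\mathrm P_\varepsilon)\qquad w\in L^4,\qquad w=\mathcal G_\varepsilon\sigma,\qquad\sigma=\sum_iV_i\circ u_i/\gamma_i+V\circ w+w\otimes w .$$
In the variable $X$, this says that $\varepsilon^{-1}e_0+V+w$ solves the stationary Navier–Stokes equations in $\mathbb R^3$ with viscosity one. The force is smooth, compactly supported and affine in $u$.

**THEOREM 4.1 :** *Let $G$ be the map of a network, and let $k,\delta,r,\rho$ be as in Section 2. For large $T$ there are a smooth embedding $s\mapsto w(s)$ of $\{|s|\le\rho\}$ into $L^4$ and a smooth map $\tilde G$, with $\|\tilde G-G\|_{C^k}<\delta$, such that:*

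*(a) $w(s)$ solves $(\mathrm P_\varepsilon)$ with $u=\tilde G(s)$;*

*(b) every solution with $|u|\le r$ is of this form;*

*(c) every solution $(\dot w,\dot u)\in L^4\times\mathbb R^{2N}$ of the linearized problem at $w(s)$ is tangent to this family.*

### 4.1. The near and far problems

Fix $A$ with $A|\xi_i-\xi_j|>|\tau_i-\tau_j|+1$ for $i\ne j$. Write $H_\varepsilon=H^n+H^f$, where $H^n$ is the restriction of $H_\varepsilon$ to $\{t\ge A\varepsilon|x|-1\}$. Let $\mathcal G^n$ and $\mathcal G^f$ be the corresponding operators. The norm of $L^p_{\rm u}$ is the supremum of the $L^p$ norms on the slabs $n<t<n+1$.

On the support of $H^f$ we have $|X|\ge c/\varepsilon$ and $|H^f|\le C|X|^{-3}$. Hence
$$\sup_x|H^f|\le\frac{C\varepsilon^3}{(1+|t|)^{3}},\qquad\int|H^f|\,dx\le\frac{C\varepsilon}{1+|t|},\qquad\|H^f\|_{4/3}\le C\varepsilon^{3/2}.$$
Together with Lemma A.1 this gives
$$\begin{gathered}\|\mathcal G^f\sigma\|_\infty\le C\varepsilon^3\|\sigma\|_{L^1_{\rm u}},\qquad\|\mathcal G^f\sigma\|_{\mathcal Y}\le C\varepsilon\|\sigma\|_2,\\ \|\mathcal G^n\sigma\|_{\mathcal Y}\le C\|\sigma\|_2,\qquad\|\mathcal G^n\sigma\|_\infty\le C\|\sigma\|_2^{1/2}\|\sigma\|_\infty^{1/2}.\end{gathered} \tag{4.2}$$

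We introduce the retarded time
$$\varphi(t,x)=t-\min_i\big(t_i+A\varepsilon|x-x_i|\big).$$
From now on the weight of $L^p_m$ is $m(\varphi)$. The values of $\mathcal G^n\sigma$ on $\{\varphi<\alpha\}$ depend only on the values of $\sigma$ on $\{\varphi<\alpha+1\}$. By Lemma A.1(b), $\mathcal G^n$ is therefore bounded from $L^2_m$ to $L^4_m$.

We look for $w=z+v$, where the near field $z$ and the far field $v$ satisfy
$$z=\mathcal G^n\Big(\sum_iV_i\circ a_i/\gamma_i+(V+v)\circ z+z\otimes z\Big), \tag{4.3}$$
$$v=\mathcal G^f\sigma+\mathcal G^n(v\otimes v). \tag{4.4}$$
Here $\sigma$ is the tensor in (4.3) plus $v\otimes v$. When $a_i=u_i+\gamma_iv$ on $\operatorname{supp}V_i$, these two equations add up to $(\mathrm P_\varepsilon)$.

For the moment let $a=(a_i)$ and $v$ be arbitrary, with $\|a\|_\infty\le T^{C_0}$ and $\|v\|_{\mathcal Y}\le2\varepsilon^{1/2}$. Let $z_i,\sigma_i$ be the solution of (3.1) for the $i$-th amplifier with input $a_i$.

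Let $\ell=\varepsilon^{-c_1}$, where $c_1>0$ is so small that $\ell^{10}$ times the error in Lemma A.1(d), and $\ell^{10}\varepsilon^{1/2}$, are negligible. We set
$$\mathcal D_i=\{|t-t_i|\le\ell,\ |x-x_i|\le\ell^2\},\qquad\mathcal D=\bigcup_i\mathcal D_i,$$
$$Z=\sum_i1_{\mathcal D_i}z_i,\qquad W=V+Z,\qquad\sigma^0=\sum_i1_{\mathcal D_i}\sigma_i,\qquad\tilde z=\mathcal G^n\sigma^0 .$$
On $\mathcal D_i$ we have $\varphi=t-t_i+O(\varepsilon\ell^2)$, so the weight is equivalent there to that of Lemma 3.1.

**LEMMA 4.2 :** *(a) $\mathcal G_\varepsilon\sigma^0-Z$ and $\tilde z-Z$ are negligible in $L^4\cap L^2_{\rm u}$.*

*(b) In $L^4_m$, the field $\tilde z$ is tame and $1_{\mathcal D}(\tilde z-Z)$ is negligible.*

*(c) The operator $I-\mathcal G^n(1_{\{\varphi<\alpha\}}W\circ\cdot)$ has a tame inverse on $L^4_m$, uniformly in $\alpha\le\infty$.*

*Proof :* We first show that $z_i$ is negligible in $L^4\cap L^2_{\rm u}$ outside $\mathcal D_i$. Take $(t_i,x_i)=0$. Since $\|z_i\|_\infty$ is tame, Lemma 3.1(i) handles the axial component and the region $t>\ell$.

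For the rest, apply Lemma A.2 with $\varepsilon=0$ and $\chi=\chi_1(t)\chi_2(t-4|x|/\ell)$. Here $\chi_1$ decreases linearly from $1$ to $0$ on $[-\ell,\ell]$, and $\chi_2$ does so on $[-3\ell,-2\ell]$. Then $\chi=0$ on $\operatorname{supp}V_i$ and $\theta=16\ell^{-3}$. So the $L^2$ norm of $z_i$ on $\{|t|<\ell,\ |x|>\ell^2\}$ is at most a tame multiple of $\ell^{-1}$.

Next, we have the identity
$$\mathcal G_0(1_{\mathcal D_i}\sigma_i)=z_i-\mathcal G_0(1_{\mathcal D_i^c}\,z_i\otimes z_i). \tag{4.5}$$
Since $\sigma^0$ is tame in $L^1\cap L^\infty$, (a) follows from (4.5), Lemma A.1(d) and (4.2).

On $\mathcal D_i\times\mathcal D_i$, the kernel $H^n-H_0$ is negligible in $L^1$ and vanishes for time differences below $-1$. Between different boxes, $|H^n|\le Cd^{-3}$. Hence the compression of $\mathcal G^n$ to $\mathcal D$ differs, by an operator of negligible norm on $L^4_m$, from the direct sum of the compressions of $\mathcal G_0$ to the $\mathcal D_i$. The last term of (4.5) is negligible for the weight $m(t-t_i)$, because one factor $z_i$ is tame with the weight and the other is negligible without it. This proves (b).

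Since $W$ is supported in $\mathcal D$, it suffices in (c) to invert the compression to $\mathcal D$. As $\|W\|_\infty$ is tame, we may replace $\mathcal G^n$ by the direct sum above. We may also replace the coefficient on $\mathcal D_i$ by $1_{\{t<t_i+\alpha\}}(V_i+z_i)$, which changes it negligibly in $L^4$. Lemma 3.1(iii) and causality conclude the proof. □

Put $h=z-\tilde z$. Equation (4.3) becomes
$$h=\mathcal G^n\big(W\circ h+\varrho\circ h+h\otimes h+\varsigma\big), \tag{4.6}$$
where
$$\varrho=v+\tilde z-Z,\qquad\varsigma=V\circ(\tilde z-Z)+v\circ\tilde z+\tilde z\otimes\tilde z-Z\otimes Z .$$
By Lemma 4.2, $\varrho$ is negligible in $L^4$ and $\varsigma$ in $L^2_m$. We fix $c\in(0,1/2)$ such that these quantities, and the negligible ones in the proof of Proposition 4.5 below, are at most $\varepsilon^c$ for large $T$.

**LEMMA 4.3 :** *Equation (4.3) has a unique solution with $\|z-\tilde z\|_{L^4_m}\le\varepsilon^{c/2}$. It is smooth in $(a,v)$. The difference $\sigma-\sigma^0$ is negligible in $L^2\cap L^1_{\rm u}$, and its derivatives of every order in $(a,v)$ are tame.*

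*Proof :* Existence and uniqueness follow from (4.6), Lemma 4.2(c) and the contraction principle. The linearized operator at the solution has a tame inverse. Differentiating (4.3) and (3.1) therefore gives tame bounds for all the derivatives, first in $L^4_m$ and then in $\mathcal Y$. Finally $h$ is negligible in $\mathcal Y$ by (4.6) and (4.2). Thus $z+v-Z$ is negligible in $L^4\cap L^2_{\rm u}$, which gives the estimate of $\sigma-\sigma^0$. □

**LEMMA 4.4 :** *For this solution we have, uniformly on $\operatorname{supp}V_i$,*
$$\gamma_i(\mathcal G^f\sigma)'=g_{l_i}\sum_{j\ne i}K(P_i-P_j)\iint\sigma_j(a_j')+o(1)\,(1+\|a'\|_\infty)^{1/2}.$$

*Proof :* Since $\gamma_i\varepsilon^3=O(T^6)$, (4.2) allows us to replace $\sigma$ by the planar part of $\sigma^0$. For planar stresses the transverse kernel is odd in $x$. It is therefore $O(\ell^2\varepsilon^4)$ between two points of $\mathcal D_i$, and the contribution of $\mathcal D_i$ is negligible.

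Let $j\ne i$. Between $\operatorname{supp}V_i$ and the part of $\mathcal D_j$ where $|t-t_j|\le T+1$, we have $X=d\,(P_i-P_j+o(1))$. By the choice of $A$ and Lemma A.1(c), the kernel there equals $d^{-3}(K(P_i-P_j)+o(1))$. On the rest of $\mathcal D_j$ it is $O(d^{-3})$, and by Lemma 3.1(i) the stress there has mass $O((1+\|a'\|_\infty)^{1/2}/T)$. The mass of $\sigma_j(a_j')$ outside $\mathcal D_j$ is negligible by the proof of Lemma 4.2. □

The next proposition is the step that excludes other states. It assumes no smallness of the solution.

**PROPOSITION 4.5 :** *Let $w$ solve $(\mathrm P_\varepsilon)$ with $|u|\le r$. Then $w=z+v$, where $v$ solves (4.4) with $\|v\|_\infty\le T^C\varepsilon^3$ and $\|v\|_{\mathcal Y}\le T^C\varepsilon$, and $z$ is the solution of Lemma 4.3 for $a_i=u_i+\gamma_iv$.*

*Proof : Step 1: a priori bounds.* We can write $V+w=\mathcal G_\varepsilon((V+w)\otimes(V+w)-S)$, where $S$ is bounded and supported in a set of measure $O(T)$. The energy identity gives $\|\nabla_\varepsilon(V+w)\|_2\le CT^{1/2}$. By Lemma A.1(a), $\|w\|_{\mathcal Y}\le T^C$, and so $\sigma$ has norm at most $T^C$ in $L^2\cap L^1_{\rm u}$.

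By (4.2), equation (4.4), with this $\sigma$ held fixed, has a solution $v$ with the stated bounds. Then $z=w-v$ solves (4.3) with $\|a\|_\infty\le T^{C_0}$. Set
$$N(\alpha)=\|mh\|_{L^4(\varphi<\alpha)}.$$
We know that $N(\infty)\le\varepsilon^{-4}$, and we must prove that $N(\infty)\le\varepsilon^{c/2}$.

*Step 2: a crude estimate that moves forward.* The field $\zeta=w-\mathcal G_\varepsilon\sigma^0$ differs negligibly from $h$ in $L^4$. By Lemma 4.2(a),
$$\zeta=\mathcal G_\varepsilon(\zeta\otimes\zeta+W\circ\zeta+\varsigma_1),$$
with $\varsigma_1$ negligible in $L^2$. Parametrize the surfaces $\{\varphi=\alpha\}$ by $x$. The gradient along them is bounded by $(1+A)|\nabla_\varepsilon|$. So Ladyzhenskaya's inequality gives, for any constant $C$,
$$C\int_{\varphi=\alpha}|W|^2|\zeta|^2\le\frac12\int_{\varphi=\alpha}|\nabla_\varepsilon\zeta|^2+g(\alpha)\int_{\varphi=\alpha}|\zeta|^2,\qquad g(\alpha)=C'\int_{\varphi=\alpha}|W|^4 .$$

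Fix an integer $p$. Apply Lemma A.2 with $\chi$ a function of $\varphi$: it equals $1$ for $\varphi\le\alpha$, and for $\varphi>\alpha$ it equals $\exp(-2\int_\alpha^\varphi g)$ times a linear cut-off on $[\alpha+p,\alpha+p+1]$. Then $\theta\le C\varepsilon^2(1+\sup g)$ is negligible. Also $1/\chi$ is tame for $\varphi\le\alpha+p$, by Lemma 3.1(iii).

The term containing $W$ is absorbed on $\{\varphi>\alpha\}$. On $\{\varphi<\alpha\}$ it is at most a tame multiple of $\|\zeta\|^2_{L^4(\varphi<\alpha)}$. Using $\|\chi\zeta\|_4^4\le C\|\zeta\|_{\mathcal Y}^2\|\nabla_x(\chi\zeta)\|_2^2$, we obtain
$$N(\alpha)\le\varepsilon^{c/2}\quad\Longrightarrow\quad\|h\|_{L^4(\varphi<\alpha+p)}\le\varepsilon^{c/5}. \tag{4.7}$$
If $\alpha\le-T-2$, the conclusion holds with no hypothesis, because $W=0$ on $\{\varphi<\alpha\}$. If $\alpha\ge1$, we may omit the cut-off and take $p=\infty$.

*Step 3: a sharp estimate that restores the hypothesis.* Restrict (4.6) to $\{\varphi<\beta\}$. The values of $W\circ h$ on $\{\varphi\ge\beta\}$ enter only through the restriction of $H^n$ to $\{t<A\varepsilon|x|\}$. By Lemma A.1(c), this restriction has $L^1$ norm $O(\varepsilon|\log\varepsilon|)$. Lemma 4.2(c) thus gives
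$$N(\beta)\le\varepsilon^{-o(1)}\Big[\varepsilon^c+\big(\varepsilon^c+\|h\|_{L^4(\varphi<\beta+1)}\big)N(\beta+1)\Big].$$
Under the conclusion of (4.7) it follows that
$$N(\beta)\le\varepsilon^{2c/3}+\varepsilon^{c/6}N(\beta+1)\qquad\text{for }\beta\le\alpha+p-1. \tag{4.8}$$
Choose $p>1+30/c$ and iterate (4.8) from $\beta=\alpha+1$. Since $N\le\varepsilon^{-4}$, we get $N(\alpha+1)\le\varepsilon^{c/2}$.

By induction this bound holds up to $\alpha=1$. Then (4.7) and (4.8) hold with $p=\infty$ and $\beta=\infty$, and they give $N(\infty)\le\varepsilon^{c/2}$. □

### 4.2. Proof of Theorem 4.1

Let $\langle\cdot\rangle_i$ be the mean over $\operatorname{supp}V_i$. On $\mathcal Y\cap L^\infty$ we use the norm
$$\|v\|_*=\max_i\gamma_i\|v'-\langle v'\rangle_i\|_{L^\infty(\operatorname{supp}V_i)}+\varepsilon^{-3}T^{-1}\|v\|_\infty+\varepsilon^{-1/2}\|v\|_{\mathcal Y}.$$
For $s$ in a fixed large ball and $\|v\|_*\le2$, put
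$$u_i=s_i-\gamma_i\langle v'\rangle_i,\qquad a_i=u_i+\gamma_iv .$$
Then $a'$ is bounded. Solve (4.3) by Lemma 4.3, and let $\mathcal T(s,v)$ be the right-hand side of (4.4).

By (4.2) and Lemma 4.4, $\|\mathcal T\|_*=o(1)$. We claim that all the derivatives of $\mathcal T$ are $o(1)$ as well on $\|v\|_*\le1$. We use the Landau–Kolmogorov interpolation inequalities along segments.

- The difference between $\sigma$ and the planar part of $\sigma^0$ is negligible, with tame derivatives. Its derivatives are therefore negligible.
- The contribution of the planar part of $\sigma^0$ has bounded derivatives, by Lemma 3.1(ii) and the kernel bounds in the proof of Lemma 4.4. Its values are $o(1)$, and hence so are its derivatives.
- The term $\mathcal G^n(v\otimes v)$ is a quadratic map of negligible norm.

The same argument applies to the error term in Lemma 4.4.

Hence $v=\mathcal T(s,v)$ has a unique solution $v(s)$ in the unit ball, and $\|v(s)\|_*\to0$ with all derivatives in $s$. Put $w(s)=z+v(s)$ and $\tilde G(s)_i=s_i-\gamma_i\langle v'(s)\rangle_i$. Then (a) holds. Since $a_i'-s_i\to0$ with all derivatives, Lemma 4.4 shows that $\tilde G\to G$ in $C^k$.

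Now let $w$ be any solution with $|u|\le r$, and decompose it by Proposition 4.5. Lemmas 4.4 and 3.1(i) give
$$\|a'\|_\infty\le r+C(1+\|a'\|_\infty)^{1/2},$$
so $a'$ is bounded. Then (4.2) and Lemma 4.4 give $\|v\|_*=o(1)$. Thus $w=w(s)$ with $s_i=\langle a_i'\rangle_i$ in a fixed ball. Since $|\tilde G(s)|\le r$, we have $|s|<\rho$ for large $T$. This proves (b).

The field $w$ determines $u$ linearly through the force, because $u_i\cdot\nabla V_i$ is not a gradient unless $u_i=0$. It then determines $v$ and $s$ smoothly. So $s\mapsto w(s)$ is an embedding. Finally, a solution of the linearized problem splits in the same way into solutions of the linearizations of (4.3) and of $v=\mathcal T(s,v)$. Both are uniquely solvable for given $\dot s$, which proves (c). □

## 5. THE PROBLEM IN A BOUNDED DOMAIN

### 5.1. The problems $(\mathrm P_R)$

**PROPOSITION 5.1 :** *The map of every network is realizable.*

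*Proof :* Apply Theorem 4.1 on a slightly larger ball and fix $T$. From now on we use the variable $X$. We write $c_*=1/\varepsilon$, $\mathcal G$ for the Oseen operator on stresses, and $Bu=-\sum_iu_i\cdot\nabla V_i/\gamma_i$.

By scaling we may take $\nu=1$ and replace $\Omega$ by its dilate $\Omega_R$ about a point of $O$, with $\operatorname{dist}(0,\partial\Omega_R)=3R$. By (1.1) there is a solenoidal field $c_*e_0+\phi$ with the prescribed trace, where $\phi$ is supported near the boundary and $\eta=1/R$.

Let $f$ be the force for which $c_*e_0+\phi+V$ is a solution with zero pressure. Let $\mathcal H_R$ be the space of solenoidal fields in $H^1_0(\Omega_R)^3$, with norm $\|\nabla\cdot\|_2$. For $y=c_*e_0+\phi+V+w$, equation (2.1) reads
$$(\mathrm P_R)\qquad F_R(w):=-\Delta w+c_*\partial_0w+\operatorname{div}\big((V+\phi)\circ w+w\otimes w\big)=Bu\quad\text{in }\mathcal H_R'.$$
Testing with $V+w$ bounds $\|\nabla w\|_2$ independently of $R$, for $|u|\le r$.

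*Step 1: limits are solutions of $(\mathrm P_\varepsilon)$.* A weak limit $w$ of solutions, as $R\to\infty$, solves the equation in $\mathbb R^3$, with $\nabla w\in L^2$ and $w\in L^6$. We recall why $w\in L^4$ (see [9, Chapter X]). The Oseen tensor $E$ is in weak $L^2$. So $\zeta\mapsto E*(1_{|X|>R_0}\zeta\cdot\nabla w)$ has small norm on both $L^4$ and $L^6$ when $R_0$ is large. The remaining source terms lie in $L^{4/3}\cap L^{3/2}$. Uniqueness in $L^6$ for this linear equation gives $w\in L^4$.

*Step 2: truncation.* Similarly, $\zeta\mapsto\mathcal G(1_{|X|>R_0}w(s)\otimes\zeta)$ has small norm on $L^p$ for $4/3<p\le4$. Hence $s\mapsto w(s)$ is smooth into these spaces, and the stress $\sigma(s)$ lies in $L^1$.

Let $n(R)$ be the $L^4$ norm of $w(s)$ on $\{|X|>R\}$. Splitting the stress at $|X|=R/2$ and using Lemma A.1(b), we get $n(R)\le C/R+Cn(R/2)^2$. So $n(R)\le C/R$, uniformly in $s$.

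Put $\Psi=\operatorname{curl}(-\Delta)^{-1}w(s)$. Then $\nabla\Psi\in L^2$, and $\Psi\in L^p$ for $12/5<p<\infty$. Moreover
$$(c_*\partial_0-\Delta)\Psi=-\operatorname{curl}(-\Delta)^{-1}\operatorname{div}\sigma(s).$$
The right-hand side is a singular integral of $\sigma(s)$, and its $L^2$ norm on $\{|X|>R\}$ is $O(R^{-3/2})$.

Let $w_R(s)=\operatorname{curl}(\chi(X/R)\Psi)$, where $\chi=1$ on $\{|X|\le1\}$ and $\chi=0$ on $\{|X|\ge2\}$. Then $w_R\to w$ in $L^3$ and $\nabla w_R\to\nabla w$ in $L^2$, with all derivatives in $s$. Since $\Psi\in L^{5/2}$, the commutator $[c_*\partial_0-\Delta,\chi(X/R)]\Psi$ is $O(R^{-7/10})$ in $L^2$. Therefore
$$\|F_R(w_R(s))-B\tilde G(s)\|_{\mathcal H_R'}\le CR^{-7/10}. \tag{5.1}$$
The derivatives of this residual in $s$ are bounded. By interpolation they are $O(R^{-3/5})$.

*Step 3: exact solutions.* We look for $w=w_R(s)+\zeta$ and $u=\tilde G(s)+b$, with $\zeta$ orthogonal in $\mathcal H_R$ to the range of $Dw_R(s)$. The operator
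$$(\zeta,b)\mapsto DF_R(w_R(s))\zeta-Bb$$
is Fredholm of index zero. We claim that its inverse is bounded uniformly in $s$ and in large $R$.

Otherwise there is a normalized sequence whose image tends to zero. Its weak limit solves the linearized problem in $\mathbb R^3$, and it lies in $L^4$ because $V+w(s)\in L^3$. By Theorem 4.1(c) and orthogonality, the limit is zero. Then $(V+w_R)\circ\zeta\to0$ in $L^2$ by compactness, and testing with $\zeta$ gives $\|\nabla\zeta\|_2\to0$. This is a contradiction.

Since $\|\zeta\otimes\zeta\|_2\le CR^{1/2}\|\nabla\zeta\|_2^2$, the contraction principle gives a unique solution $(\zeta,b)(s)$ in a ball of radius $c_2R^{-1/2}$. It is $O(R^{-3/5})$, with all derivatives in $s$. We take
$$Y(s)=c_*e_0+\phi+V+w_R(s)+\zeta(s),$$
and replace $\tilde G$ by $\tilde G+b$. The statement about kernels follows from the invertibility of the linearized operator in $(\zeta,b)$.

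*Step 4: there are no other solutions.* Take any solutions with $|u|\le r$ and $R\to\infty$. By Step 1 and Theorem 4.1(b), a subsequence converges weakly to some $w(s_0)$. The implicit function theorem provides $s\to s_0$ for which $\zeta=w-w_R(s)$ satisfies the orthogonality condition. Then $\zeta\rightharpoonup0$ and $b\to0$.

Test the equation for $\zeta$ with $\zeta$. The cubic term vanishes, so $\|\nabla\zeta\|_2\to0$. Suppose that $\omega=\|\nabla\zeta\|_2+|b|$ exceeds $c_2R^{-1/2}$ along a subsequence, and divide the equation by $\omega$. The residual tends to zero by (5.1). The quadratic term tends to zero in the sense of distributions and again drops out of the energy identity. The argument of Step 3 now gives a contradiction.

So for large $R$ every solution lies in the uniqueness ball of Step 3, which proves (2.2). □

### 5.2. Proof of Theorem 2.1

We use three closure properties.

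**LEMMA 5.2 :** *(a) Let $G_j\to G$ in $C^\infty_{\rm loc}$, with each $G_j$ realizable. If the preimages under $G_j$ of each ball are bounded uniformly in $j$, then $G$ is realizable.*

*(b) If $(x,y)\mapsto(G_1(x,y),\,y-S(x))$ is realizable, so is $x\mapsto G_1(x,S(x)+b)$ for each fixed $b$.*

*(c) Realizability is preserved by linear conjugation.*

*Proof :* It suffices to check the definition for large $\rho$, so (a) and (c) are immediate. For (b), freeze the second control at $b$ and include it in $f$. On a large product of balls, the second component of the approximating map is $C^k$-close to $y-S(x)$. The corresponding equation therefore has a unique solution $y=\tilde S(x)$, which is $C^k$-close to $S(x)+b$. Substitute it. □

In Steps 1–3 below, each family of maps satisfies $|G_j(s)-s|\le C(1+|s|)^{1/4}$ uniformly, by (3.2). Thus (a) applies to each limit.

*Step 1: one-way connections.* Identify $\mathbb R^2$ with $\mathbb C$. For $\tau>0$ and $\xi\to0$, the definition of $K$ gives
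$$K(\tau,\xi)\sigma=\frac{\overline{\sigma^\circ}}{\pi\bar\xi^{\,3}}+O(1),\qquad K(-\tau,\xi)\to0. \tag{5.2}$$
Take $n'$ *main* amplifiers at $P_i=(0,\xi_i)$, with the same index $l$, no rotation, and pairwise distances $|\xi_i-\xi_j|$ all different. Add finitely many *relays* $e$. The relay $e$ is attached to a main amplifier $j(e)$, has an arbitrary rotation $R_e$, and is placed at $(\tau_e,\xi_{j(e)}+\eta_e)$, with distinct $\tau_e>0$.

Given $c_e\in\mathbb C\setminus\{0\}$, let $l_e\to\infty$ and choose $\eta_e$ with $g_{l_e}/(\pi\bar\eta_e^{\,3})=c_e$. Let the indices grow at such different rates that $\eta_e/\eta_{e'}\to0$ whenever $\tau_e>\tau_{e'}$. By (5.2), in the limit each relay receives a signal only from its own main amplifier. Its component of (4.1) becomes
$$s_e-c_e\,\overline{q^l(s_{j(e)})^\circ}.$$
We eliminate the relays by Lemma 5.2(b). By a further limit, the $\tau_e$ may coincide.

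Next replace each relay by $L$ copies with coefficient $c_e/L$, and let $L\to\infty$. Since $Lq(\cdot/L)\to\Lambda$ and $|Lq(s/L)|\le C|s|$, we find that
$$s_i-g_l\sum_{j\ne i}K(P_i-P_j)q^l(s_j)-\sum_{j\ne i}M_{ij}\,q^l(s_j)^\circ \tag{5.3}$$
is realizable. Here each column $(M_{ij})_{i\ne j}$ is an arbitrary real linear combination of the columns
$$\Big(S\mapsto K(-\tau,\xi_i-\xi_j)\,R\,\Lambda(c\bar S)\,R^{\mathsf T}\Big)_{i\ne j}, \tag{5.4}$$
with $\tau>0$, $c\in\mathbb C$ and $R$ a rotation.

*Step 2: the $M_{ij}$ are arbitrary real-linear maps of $\mathbb C$.* Subtracting the columns for two rotations that differ by a right angle removes the trace of $\Lambda$. On trace-free tensors,
$$2\pi K(-\tau,\xi)\sigma=\bar\xi\,\big(2\psi''+|\xi|^2\psi'''\big)\,\sigma^\circ+\xi^3\psi'''\,\overline{\sigma^\circ}.$$
Here $\psi(\varrho)=\log(\tau+\sqrt{\tau^2+\varrho})$, and the derivatives are taken at $\varrho=|\xi|^2$.

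Continue analytically in $\tau$ to $\operatorname{Re}\tau>0$. Then $\psi''$ and $\psi'''$ blow up at $\tau=\pm i|\xi|$, with the different orders $3/2$ and $5/2$, and they stay bounded near the other points of the imaginary axis. Since the numbers $|\xi_i-\xi_j|$ are distinct, all these functions of $\tau$ are linearly independent.

By combining values of $\tau$ we can therefore select one index $i$, and either of the maps $\sigma^\circ\mapsto\bar\xi\sigma^\circ$ and $\sigma^\circ\mapsto\xi^3\overline{\sigma^\circ}$. Together with the rotations $R$, these span all real-linear maps $\mathcal B$ of $\mathbb C$. Since $\Lambda^\circ\ne0$, the maps $S\mapsto\mathcal B\Lambda^\circ(c\bar S)$ also span all real-linear maps. This proves the claim.

*Step 3: scalar networks.* Let $l\to\infty$ in (5.3), with $M$ fixed. The first sum disappears, because $g_l\to0$.

Choose $e_1,e_2\in\mathbb R^2$ such that $h(x)=e_2\cdot q(xe_1)^\circ$ satisfies $h'(0)=1$. Take each $M_{ij}$ proportional to $e_1\otimes e_2$, and eliminate the components orthogonal to $e_1$ by Lemma 5.2(b). We find that
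$$s\mapsto\Big(s_i-\sum_{j\ne i}m_{ij}h(s_j)\Big)_i$$
is realizable for all real $m_{ij}$.

Now use two layers, with variables $x/L\in\mathbb R^n$ and $y$. By Lemma 5.2(c), the map with components
$$x-\sum_jc_jh(y_j),\qquad y_j-\sum_i\omega_{ji}\,Lh(x_i/L)$$
is realizable. Eliminate $y$ by Lemma 5.2(b) and let $L\to\infty$. It follows that every map
$$x\mapsto x-\sum_jc_j\,h(\omega_j\cdot x+b_j),\qquad c_j,\omega_j\in\mathbb R^n,\ b_j\in\mathbb R, \tag{5.5}$$
is realizable.

*Step 4: density.* We adapt Cybenko's argument [5]. To keep distant solutions out, we use a weight at infinity, as in [4]. Fix $k$ and $\rho$. Let $\mathcal Z$ be the space of continuous functions $F=o(|x|)$ on $\mathbb R^n$ that are $C^k$ on $\{|x|\le\rho\}$, with the norm
$$\|F\|_{C^k(|x|\le\rho)}+\sup_x\frac{|F(x)|}{1+|x|}.$$
Test functions are dense in $\mathcal Z$. A continuous functional $\mu$ on $\mathcal Z$ is the sum of a compactly supported distribution and a measure with finite first moment. Suppose that $\mu$ annihilates all the functions $h(\omega\cdot x+b)$.

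The function $h$ is $O(|t|^{1/4})$ and is not constant, so it is not a polynomial. Hence the support of $\hat h$ contains a point $t_0\ne0$. Fix $\omega$. Let $\psi$ be the image of $\mu$ under $x\mapsto-\omega\cdot x$, convolved with a Gaussian. Then $(1+|t|)\psi\in L^1$ and $\psi*h=0$.

Suppose that $\hat\psi(t_0)\ne0$. For every test function $\eta$ supported near $t_0$, the quotient $\eta/\hat\psi$ is in $C^1_c$. Its inverse Fourier transform is therefore integrable against $(1+|t|)^{1/4}$. Convolving it with $\psi*h=0$ gives $\eta\hat h=0$, contrary to the choice of $t_0$.

Thus $\hat\mu(-t_0\omega)=0$ for all $\omega$, and $\mu=0$. By the Hahn–Banach theorem, the functions $h(\omega\cdot x+b)$ span a dense subspace of $\mathcal Z$.

Consequently, if $G(x)-x$ is smooth and bounded, there are maps $G_j$ of the form (5.5) such that $G_j\to G$ in $C^\infty_{\rm loc}$ and $|G_j(x)-G(x)|\le\frac12(1+|x|)$. Then $|G_j(x)|\ge|x|/2-C$, and Lemma 5.2(a) completes the proof. □

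## APPENDIX

We use the following classical facts [9, Chapter VII], [13]. For $X=(X_0,X')$ let $\mathfrak s=|X|-X_0$. The fundamental tensor of the Oseen system with stream $e_0$ is
$$E=(I\Delta-\nabla^2)\Phi(\mathfrak s),\qquad\Phi(\mathfrak s)=\frac1{4\pi}\int_0^{\mathfrak s/2}\frac{1-e^{-a}}a\,da .$$
It satisfies $|E|\le C|X|^{-1}(1+\mathfrak s)^{-1}$. Moreover $|\nabla E|\le C|X|^{-2}$ for $|X|\le1$, and $|\nabla E|\le C|X|^{-3/2}(1+\mathfrak s)^{-3/2}$ for $|X|\ge1$. By scaling,
$$H_\varepsilon(t,x)=-\varepsilon^{-3}(\nabla E)(t/\varepsilon^2,x/\varepsilon).$$

**LEMMA A.1 :** *The following holds with constants independent of $\varepsilon$.*

*(a) For $w=\mathcal G_\varepsilon\sigma$, we have $\|w\|_{\mathcal Y}+\|\nabla_\varepsilon w\|_2\le C\|\sigma\|_2$ and $\|w\|_4^4\le C\|\sigma\|_2\|\nabla_\varepsilon w\|_2^3$.*

*(b) We have $|H_\varepsilon|\le C(|t|+|x|^2)^{-3/2}+h_\varepsilon$, where $h_\varepsilon$ is bounded in $L^{4/3}$ and supported in $\{|t|\le\varepsilon^2,\ |x|\le\varepsilon\}$. Hence convolution with $|H_\varepsilon|$ maps $L^q$ to $L^p$ for $1<q<4$ and $1/p=1/q-1/4$.*

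*(c) On $\{t<A\varepsilon|x|\}$, with $X=(t/\varepsilon,x)$, we have $|H_\varepsilon|\le C\min(\varepsilon^{-1}|X|^{-2},|X|^{-3})$. If moreover $|X|\ge\varepsilon$, then*
$$H_\varepsilon\sigma=\frac1{4\pi}\nabla(\sigma:\nabla^2)\log(|X|-X_0)+O(\varepsilon^{-3}e^{-c|X|/\varepsilon})\,|\sigma|,$$
*and the remainder can be differentiated.*

*(d) The norm of $H_\varepsilon-H_0$ in $L^1+L^2$ is $O(\varepsilon^{c})$ for some $c>0$.*

*Proof :* (a) Let $(\tau,\xi)$ be the Fourier variables and $\xi_\varepsilon=(\varepsilon\tau,\xi)$. Then $(|\tau|+|\xi_\varepsilon|^2)|\hat w|\le C|\xi_\varepsilon||\hat\sigma|$, which bounds $\nabla_\varepsilon w$. For fixed $\xi$, apply the inequality $\sup_t|g|^2\le2\|g\|_2\|\partial_tg\|_2$ separately to the frequencies $\varepsilon|\tau|\le|\xi|$ and $\varepsilon|\tau|>|\xi|$. This gives
$$\sup_t\|w(t)\|_2^2\le C\|\sigma\|_2\|\nabla_\varepsilon w\|_2 .$$
Ladyzhenskaya's inequality in $x$ yields the rest.

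(b) For $|X|\ge1$ we have $|X|(1+\mathfrak s)\ge c(|X_0|+|X'|^2)$. The last assertion is the weak Young inequality.

(c) In this region $\mathfrak s\ge c|X|$. For large $\mathfrak s$, the function $\Phi$ differs from $\frac1{4\pi}\log\mathfrak s$ by a constant and an exponentially small term. Finally, $\log\mathfrak s$ is harmonic.

(d) In the variables $(t,x)$ the argument of $\Phi$ is $|x|^2/(t+\sqrt{t^2+\varepsilon^2|x|^2})$. For $t>0$ it tends to $|x|^2/2t$, which produces $H_0$. Let $L$ be large.

- Outside $\{|t|\le L^2,\ |x|\le L\}$, both kernels are $O(1/L)$ in $L^2$, by (b).
- On $\{|t|\le L^{-2}\}$, both are $O(1/L+\varepsilon)$ in $L^1$.
- On the remaining set their difference is $O(\varepsilon L^C)$, by the explicit formula for $t>0$ and by (c) for $t<0$.

Take $L$ to be a small power of $1/\varepsilon$. □

**LEMMA A.2 :** *Let $0\le\varepsilon\le1$ and $z=\mathcal G_\varepsilon(z\otimes z+\varsigma)$, with $z\in L^4$ and $\varsigma\in L^2$. Let $\chi$ be Lipschitz, with $0\le\chi\le1$, $\partial_t\chi\le0$ and $|\nabla_\varepsilon\chi|^2\le\theta|\partial_t\chi|$. Then*
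$$\int\chi|\nabla_\varepsilon z|^2+\int|\partial_t\chi|\,|z|^2\le C\int\chi|\varsigma|^2+C\theta\big(\|z\|_4^4+\|\varsigma\|_2^2\big).$$

*Proof :* Test the equation with $\chi z$. The time derivative gives $\frac12\int|\partial_t\chi||z|^2$. Apart from $\int\chi\varsigma:\nabla_\varepsilon z$, all the terms on the right are bounded by
$$C\int|\nabla_\varepsilon\chi|\,|z|\,\big(|z|^2+|\varsigma|+|p|+|\nabla_\varepsilon z|\big).$$
The last factor has $L^2$ norm at most $C(\|z\|_4^2+\|\varsigma\|_2)$, and Young's inequality concludes. To justify the integrations by parts, approximate $z\otimes z+\varsigma$ in $L^2$ by tensors whose Fourier transforms have compact support in $\{\xi\ne0\}$. The corresponding solutions lie in $H^1$ and converge to $z$ in $L^4$, with their gradients $\nabla_\varepsilon$ converging in $L^2$. □

**LEMMA A.3 :** *There is a solenoidal $U\in C_c^\infty(\mathbb R^2)^2$ such that $\Delta-\mathbb P\operatorname{div}(U\circ\cdot)$ has an eigenvalue of positive real part in $L^2$.*

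*Proof :* We use Vishik's theorem [20] in the compactly supported form of Albritton, Brué and Colombo [2, Section 2]. There are $m\ge2$ and a smooth compactly supported vortex $\bar u=\zeta(|x|)x^\perp$ such that
$$\omega\mapsto-\bar u\cdot\nabla\omega+\mathcal K\omega,\qquad\mathcal K\omega=-u\cdot\nabla\operatorname{curl}\bar u,$$
has an eigenvalue $\lambda_0$ with $\operatorname{Re}\lambda_0>0$ on the $m$-fold symmetric functions of $L^2(\mathbb R^2)$. Here $u$ is the symmetric velocity with vorticity $\omega$, and $\mathcal K$ is compact.

The operators $M_\eta=\eta\Delta-\bar u\cdot\nabla$, $\eta\ge0$, generate contraction semigroups. Their resolvents converge strongly on $\operatorname{Re}\mu>0$ as $\eta\to0$. So $I-(\mu-M_\eta)^{-1}\mathcal K$ converges in norm, locally uniformly in $\mu$. The limit is invertible on a small circle around $\lambda_0$, but not at $\lambda_0$. By the maximum principle applied to the inverses, $M_\eta+\mathcal K$ has an eigenvalue inside this circle for small $\eta>0$.

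Take $U=\bar u/\eta$, and let $\mu$ be the rescaled eigenvalue. The field $-(\mu-\Delta)^{-1}\mathbb P\operatorname{div}(U\circ u)$ lies in $H^1$, is symmetric, and has vorticity $\omega$. It therefore equals $u$, which is the required eigenfunction. □
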